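# Uniform predictive-based approximations of the posterior distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fortini and Petrone showed that the posterior law of the limiting predictive distribution function, at finitely many points, is asymptotically Gaussian, with a covariance that can be read from the predictive updates. We extend their result to the whole distribution. For distribution functions on $\mathbb R^d$ we prove almost sure convergence of the posterior to a Gaussian process in the supremum norm, allowing slower rates and non-martingale rules, and we obtain asymptotically exact credible bands. The main condition is a logarithmic modulus for the variance of the updates, and its exponent is sharp. We then show that, among martingale rules with given learning rates, the Pólya urn has the most dispersed posterior in the convex order. For such rules, convergence of the conditional covariances is enough for the approximation to hold over every bounded uniform Donsker class.

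## 1. Introduction

In the predictive approach to Bayesian statistics one specifies the law $P_n$ of the next observation given $X_1,\dots,X_n$. The object of inference is the limit $\tilde F$ of $P_n$. Its posterior law is rarely explicit, and has to be simulated or approximated [10, 14].

The central approximation result of Fortini and Petrone [15, Proposition 2.6] concerns real conditionally identically distributed (c.i.d.) sequences, that is, sequences for which $(P_n)$ is a martingale. Let $\boldsymbol\Delta_n$ be the vector of updates $P_n(t_i)-P_{n-1}(t_i)$ at continuity points $t_1,\dots,t_k$ of $P_0$. They assume that

$$E\sup_n\sqrt n\,|\boldsymbol\Delta_n|<\infty,\qquad \sum_n n^2E|\boldsymbol\Delta_n|^4<\infty,$$

and that $n^2E(\boldsymbol\Delta_n\boldsymbol\Delta_n^T\mid X_{1:n-1})$ has an a.s. positive definite limit. They conclude that the posterior law of $(\tilde F(t_i))_{i\le k}$ is a.s. asymptotically normal, with mean $(P_n(t_i))_{i\le k}$ and covariance $n^{-2}\sum_{m\le n}m^2\boldsymbol\Delta_m\boldsymbol\Delta_m^T$. As they note, this covers only finite-dimensional distributions.

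Later work has widened the class of rules. Fong and Yiu [12] treat parametric recursions, and Battiston and Cappello [1] treat almost c.i.d. sequences. Fortini, Ng, Petrone, Rousseau and Wei [13] allow covariates, a drift and rates $n^{\gamma/2}$, on a fixed finite grid. Gaussian process limits are known for particular constructions, among them the Dirichlet process [24], a quantile recursion [11] and a deconvolution algorithm [8]. The uniform limit theorems of [2, 3, 4] concern convergence in distribution, or stable convergence, of empirical processes. We know of no general uniform version of the posterior approximation.

Our first aim is to give one for distribution functions. Our second aim is to show that, for the usual recursive rules, uniformity holds over much larger classes and needs no additional regularity.

### 1.1 Main ideas and paper overview

Theorem 2.1 contains the result of [15] as the case of a finite index set. Its proof uses chaining with a martingale inequality, as in [23, 25]. The grid, however, is chosen from $P_n$, and a preliminary bound shows that it remains adequate at all later times. Proposition 2.3 gives credible bands. Proposition 2.4 shows that the assumptions of [15], even when imposed at every finite set of points, do not imply the uniform result, and that our modulus condition has the best possible exponent.

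Monotonicity is not available for general classes of functions. Section 3 replaces it by an exact comparison with the Pólya urn (Theorem 3.1), which leads to the second uniform approximation (Theorem 3.2). The proofs are in the Supplement.

### 1.2 Preliminaries and notation

Let $(X_n)_{n\ge1}$ be the coordinate process on $\mathbb X^\infty$, with $\mathbb X$ Polish, and let $\mathbb P$ be its law. We write $\mathbb P_n$ and $E_n$ for regular conditional probability and expectation given $\mathcal G_n=\sigma(X_{1:n})$, and $\mathbb P_n^\omega$ when the path matters. Put $P(f)=\int f\,dP$.

Throughout, $\mathcal F$ is a countable class of measurable $[0,1]$-valued functions, $\|z\|_{\mathcal F}=\sup_{f\in\mathcal F}|z(f)|$, and $\gamma\in(0,1]$ is fixed. Define

$$\Delta_n=P_n-P_{n-1},\quad b_n=E_{n-1}\Delta_n,\quad \tilde F(f)=\lim_nP_n(f),\quad Z_n=n^{\gamma/2}(\tilde F-P_n).$$

With i.i.d. standard normal $\xi_m$, independent of the data, let

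$$Z_n^*=\frac1{\sqrt{\gamma n}}\sum_{m=1}^n\xi_m m^{(1+\gamma)/2}\Delta_m,\qquad V_n(f,g)=\frac1{\gamma n}\sum_{m=1}^nm^{1+\gamma}\Delta_m(f)\Delta_m(g).$$

Given the data, $Z_n^*$ is Gaussian with covariance $V_n$, the estimator used in [13, 15].

We write $Z_n\mid\mathcal G_n\Rightarrow\mathbb G_U$ a.s. if, for almost every $\omega$, the process $Z_n$ under $\mathbb P_n^\omega$ converges weakly in $\ell^\infty(\mathcal F)$, in the sense of [28], to a tight centred Gaussian process with covariance $U(\omega)$.

## 2. Predictive-based approximation for distribution functions

We use the following conditions, each required a.s. for all $f,g\in\mathcal F$.

- **(C1)** $\gamma^{-1}n^{1+\gamma}E_{n-1}[\Delta_n(f)\Delta_n(g)]$ has a finite limit $U(f,g)$.
- **(C2)** $\sum_nn^{2\gamma}E_{n-1}\Delta_n(f)^4<\infty$.
- **(C3)** $R_n:=n^{\gamma/2}\sup_{N>n}\big\|\sum_{m=n+1}^Nb_m\big\|_{\mathcal F}\to0$ and $n^\gamma\sum_{m>n}b_m(f)^2\to0$.

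Condition (C3) is void for c.i.d. sequences. It is a uniform form of the signed drift conditions of [13], without their domination in $L^1$.

### 2.1 A Gaussian process approximation

Let $\mathbb X=\mathbb R^d$ and $T=T_0^d$, where $T_0\subset\mathbb R\cup\{\infty\}$ is countable and contains $\infty$. We identify $t\in T$ with the indicator of $\{x:x\le t\}$ and take $\mathcal F=T$. If $P_n^i$ is the $i$th marginal distribution function of $P_n$, set

$$\rho_n(s,t)=\max_{i\le d}|P_n^i(s_i)-P_n^i(t_i)|,\qquad \ell_\beta(u)=\Big(\log\frac e{u\wedge1}\Big)^{-\beta},\quad \ell_\beta(0)=0.$$

**Theorem 2.1.** *Assume (C1)–(C3). If $T$ is infinite, assume also that, a.s.,*

- **(U1)** $n^{\gamma/2}(\log n)\|\Delta_n\|_T\to0$;
- **(U2)** *for a constant $\beta>1$, a finite random variable $K$, all $n$ and all $s,t\in T$,*
$$n^{1+\gamma}E_{n-1}\big(\Delta_n(s)-\Delta_n(t)\big)^2\le K\,\ell_\beta\big(\rho_{n-1}(s,t)+1/n\big).$$

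*Then, a.s., $P_n\to\tilde F$ uniformly on $T$, $V_n\to U$ pointwise, and*

$$n^{\gamma/2}(\tilde F-P_n)\mid\mathcal G_n\ \Rightarrow\ \mathbb G_U\quad\text{in }\ell^\infty(T).$$

For $d=\gamma=1$ and $T_0=\{t_1,\dots,t_k,\infty\}$, the assumptions of [15] imply (C1)–(C3). Their studentized statement follows because $V_n$ is $\mathcal G_n$-measurable and converges. For $T_0=\mathbb Q\cup\{\infty\}$, right continuity makes the supremum over $T$ equal to the supremum over $\mathbb R^d$. Informally, the entire posterior distribution function then behaves as $P_n+n^{-\gamma/2}\mathbb G_U$. Atoms and singular covariances are allowed.

**Example 2.2** (*A Hellinger condition*). Let $h_n^2=\int(\sqrt{dP_n}-\sqrt{dP_{n-1}})^2$ and suppose that $\sup_nn^{2+2\gamma}E_{n-1}h_n^4<\infty$ a.s. By the Cauchy–Schwarz inequality,

$$|\Delta_n|(A)\le2h_nP_{n-1}(A)^{1/2}+h_n^2.$$

The symmetric difference of the orthants at $s$ and $t$ has $P_{n-1}$-mass at most $d\rho_{n-1}(s,t)$, so (U2) holds for every $\beta$. Also $\|\Delta_n\|_T\le4h_n$ and $\sum_nn^{2\gamma}(\log n)^4E_{n-1}h_n^4<\infty$, which give (C2) and (U1).

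For instance, in the $\mathcal N(\mu,1)$ model with a standard normal prior, $h_n\le C(1+|X_n-E_{n-1}X_n|)/n$. A Taylor expansion gives (C1) with $\gamma=1$ and $U(s,t)=\varphi(s-\tilde\mu)\varphi(t-\tilde\mu)$, where $\varphi$ is the standard normal density. This covariance has rank one, so it is excluded in [15] as soon as $k\ge2$. $\square$

### 2.2 Asymptotic credible bands

A band valid on all of $T$ can be calibrated on a finite grid. Let $k_n=\lfloor n^{1/4}\rfloor$. Choose $\mathcal G_{k_n}$-measurable sets $S_n\subset T$, with at most $n^a$ points for a constant $a\ge1$, such that $\sup_{t\in T}\min_{s\in S_n}\rho_{k_n}(s,t)\to0$ a.s. One choice, for large $n$, is a $1/n$-net for $\rho_{k_n}$.

**Proposition 2.3.** *Assume (C1)–(C3), (U1) and (U2). For $p\in(0,1)$, let $c_n$ be the $p$-quantile of $\|Z_n^*\|_{S_n}$ given the data. Then, a.s. on $\{U\not\equiv0\}$,*

$$\mathbb P_n\big(|\tilde F(t)-P_n(t)|\le c_nn^{-\gamma/2}\ \text{ for all }t\in T\big)\to p.$$

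### 2.3 Sharpness of the modulus condition

**Proposition 2.4.** *Let $d=\gamma=1$ and $T=\mathbb Q\cup\{\infty\}$. There are two c.i.d. sequences, each satisfying $\|\Delta_n\|_T\le2/n$ and all the assumptions of [15, Proposition 2.6] at every finite set of distinct real points, with the following properties.*

*i) The first satisfies (U2) with $\beta=1$, but a.s. the posterior law of $Z_n$ has no tight weak limit in $\ell^\infty(T)$.*

*ii) For the second there is $c>0$ such that $\mathbb P_n(\|Z_n\|_T\ge c\sqrt{\log n})\to1$ a.s. along $n=2^{8k}$.*

Thus Theorem 2.1 is false for $\beta=1$. In case ii), every pointwise credible interval is asymptotically exact. Yet every band around $P_n$ of width $O(n^{-1/2})$ has posterior probability tending to zero along a subsequence.

## 3. Recursive rules and Pólya sequences

In this section $(P_n)$ is any $(\mathcal G_n)$-martingale of random probability measures on a Polish space. It may be the predictive rule itself or, for example, an estimate of a mixing distribution. There is then a random probability measure $\tilde F$ with $P_n(f)=E_n\tilde F(f)$ for all measurable $f\ge0$; see [3, 21].

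We consider rules that discard at most a fraction $\alpha_n\in(0,1]$ of the previous prediction:

$$P_n\ge(1-\alpha_n)P_{n-1}.\tag{3.1}$$

Equivalently, $P_n=(1-\alpha_n)P_{n-1}+\alpha_nQ_n$ for a random probability measure $Q_n$, which may depend on the whole past. The Dirichlet and Pitman–Yor rules, Newton's algorithm and the copula recursions have this form.

### 3.1 An extremal property of the Pólya urn

The *Pólya rule started from $P$ at time $n$* is given by $P_n^\circ=P$ and

$$P_m^\circ=(1-\alpha_m)P_{m-1}^\circ+\alpha_m\delta_{Y_m},\qquad m>n,$$

where $Y_m$ is drawn from $P_{m-1}^\circ$. Denote the law of its limit by $\Pi_n(P)$. When $\alpha_m=1/(a+m)$ with $a>0$, this is the Dirichlet process $\mathrm{DP}(a+n,P)$ [6].

For a probability measure $\nu$, let $\mathbb B_\nu$ be the centred Gaussian process with covariance $\nu(fg)$. For a countable class $\mathcal H$, put $\Gamma_\nu(\mathcal H)=E\|\mathbb B_\nu\|_{\mathcal H}$ and $\Gamma(\mathcal H)=\sup_\nu\Gamma_\nu(\mathcal H)$.

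**Theorem 3.1.** *Let the martingale $(P_n)$ satisfy (3.1) with constants $\alpha_n$. For every $n$, every bounded measurable $\mathbb R^k$-valued $f$ and every convex $\phi:\mathbb R^k\to\mathbb R$, a.s.,*

$$E_n\,\phi\big(\tilde F(f)\big)\le\int\phi\big(F(f)\big)\,\Pi_n(P_n)(dF).$$

*Moreover,*

$$E_n\|\tilde F-P_n\|_{\mathcal F}\le\sqrt{2\pi}\;\Gamma(\mathcal F)\Big(\sum_{m>n}\alpha_m^2\Big)^{1/2}.$$

The first inequality is an equality for the Pólya rule. In particular, whenever $(a+n)P_n$ is increasing, the posterior is no more dispersed than $\mathrm{DP}(a+n,P_n)$, at every sample size.

### 3.2 Approximation over classes of functions

Let

$$\mathcal F_{\nu,\delta}=\{f-g:f,g\in\mathcal F,\ \nu((f-g)^2)\le\delta^2\},\qquad \psi(\delta)=\sup_\nu\Gamma_\nu(\mathcal F_{\nu,\delta}).$$

The class $\mathcal F$ is *uniformly pre-Gaussian* if $\Gamma(\mathcal F)<\infty$ and $\psi(0+)=0$. Every bounded uniform Donsker class has this property [18]. Examples include Vapnik–Chervonenkis classes and, more generally, classes with a finite uniform entropy integral.

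**Theorem 3.2.** *Let the martingale $(P_n)$ satisfy (3.1), with $\mathcal G_{n-1}$-measurable $\alpha_n$ such that $\sup_nn^{(1+\gamma)/2}\alpha_n<\infty$ a.s. Let $\mathcal F$ be uniformly pre-Gaussian, and assume (C1). Then, a.s.,*

$$Z_n\mid\mathcal G_n\Rightarrow\mathbb G_U\quad\text{and}\quad Z_n^*\mid\mathcal G_n\Rightarrow\mathbb G_U\quad\text{in }\ell^\infty(\mathcal F).$$

*If $c_n$ is the $p$-quantile of $\|Z_n^*\|_{\mathcal F}$ given the data, then $\mathbb P_n(\|\tilde F-P_n\|_{\mathcal F}\le c_nn^{-\gamma/2})\to p$ a.s. on $\{U\not\equiv0\}$.*

By Proposition 2.4, condition (3.1) cannot be replaced by its consequence $\|\Delta_n\|_{\mathcal F}\le\alpha_n$.

### 3.3 Examples

In both examples the $\alpha_n$ are constants with $n^{(1+\gamma)/2}\alpha_n\to c\in(0,\infty)$.

**Example 3.3** (*Newton's algorithm*). Let $k_x(\theta)=k(x\mid\theta)$ be a jointly measurable density kernel with respect to a $\sigma$-finite measure $\lambda$. As in [14], let $X_n$ have conditional density $x\mapsto G_{n-1}(k_x)$, and set

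$$G_n=(1-\alpha_n)G_{n-1}+\alpha_nG_{n-1}(\cdot\mid X_n).$$

The martingale $(G_n)$ satisfies (3.1). Its updates have conditional covariance $\alpha_n^2\,\Psi_{G_{n-1}}$, where, with $0/0=0$,

$$\Psi_G(f,g)=\int\frac{G(fk_x)G(gk_x)}{G(k_x)}\,\lambda(dx)-G(f)G(g).$$

Let $\tilde G$ be the limit of $G_n$. By martingale convergence and Fubini's theorem, a.s. the integrand at $G_n$ converges $\lambda$-a.e. to the integrand at $\tilde G$. It is bounded by $G_n(k_x)$, which converges in $L^1(\lambda)$ by Scheffé's lemma. Hence (C1) holds with $U=(c^2/\gamma)\Psi_{\tilde G}$.

Theorem 3.2 therefore gives a Gaussian process approximation and credible bands for $\tilde G$, with no regularity assumption on the kernel or on $G_0$. $\square$

**Example 3.4** (*Copula recursions* [19]). Let $P_0$ be continuous on $\mathbb R$. Let $H(\cdot,v)$ be the conditional distribution function of an absolutely continuous copula, and take $Q_n(t)=H(P_{n-1}(t),P_{n-1}(X_n))$.

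The variable $P_{n-1}(X_n)$ is uniform given the past, and $\int_0^1|H(u,v)-H(u',v)|\,dv=|u-u'|$. So (C1) holds for half-lines, with

$$U(s,t)=\frac{c^2}\gamma\Big\{\int_0^1H(\tilde F(s),v)H(\tilde F(t),v)\,dv-\tilde F(s)\tilde F(t)\Big\}.$$

Theorem 3.2 gives bands on the whole line. $\square$

## 4. Final remarks

The observed predictive updates determine the asymptotic posterior law of the whole distribution, under the modulus condition (U2) or the structural condition (3.1). The exponent in (U2) is optimal. We do not claim this for the logarithmic factor in (U1). As in [15], all statements hold under the law $\mathbb P$ defined by the predictive rule. Coverage under a fixed i.i.d. law is a separate question.

# Supplement

## A1. Preliminary results

We use the following known results.

**Fact 1** ([5, Theorem 2]). If $Y_n$ are uniformly bounded and $Y_n\to Y$ a.s., then $E_nY_n\to Y$ a.s.

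**Fact 2** (Freedman). For square integrable martingale differences $\zeta_m$ and constants $c,v,y>0$,

$$\mathbb P\Big(\sup_N\Big|\sum_{m\le N}\zeta_m\Big|>\sqrt{2vy}+2cy,\ \ \sum_mE_{m-1}\zeta_m^2\le v,\ \ \sup_m|\zeta_m|\le c\Big)\le2e^{-y}.$$

This is [16, Theorem 4.1], applied to the supermartingale differences $\min(\pm\zeta_m,c)$.

**Fact 3** ([28, Theorems 1.5.4 and 1.5.7]). Suppose that bounded processes $Y_n$ have convergent finite-dimensional laws. Suppose also that, for a totally bounded semimetric $\rho$ and all $\epsilon>0$,

$$\lim_{\delta\to0}\limsup_n\Pr\Big(\sup_{\rho(f,g)<\delta}|Y_n(f)-Y_n(g)|>\epsilon\Big)=0.\tag{A.1}$$

Then $Y_n$ converges in $\ell^\infty$ to a tight limit with uniformly $\rho$-continuous paths.

**Fact 4** ([17, Chapter 2]). Let $G$ be a centred Gaussian process on a countable set, with $L^2$ distance $e$ and covering numbers $N(\epsilon)$.

- (Dudley) $E\sup_{e(s,t)\le\delta}|G(s)-G(t)|\le C\int_0^\delta\sqrt{\log N(\epsilon)}\,d\epsilon$.
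- (Sudakov) If $E\sup G<\infty$, then $e$ is totally bounded.
- (Sudakov–Fernique) $E\sup G$ is nondecreasing in $e$.

**Fact 5** ([27]). The norm of a nonzero tight centred Gaussian element has a continuous distribution function.

Consequently, if two sequences of distribution functions converge weakly to that of such a norm, they converge uniformly. The first, evaluated at the $p$-quantile of the second, then tends to $p$.

The next lemma is a routine variant of the finite-dimensional arguments in [7, 13, 15].

**Lemma A1.** *Under (C1)–(C3), a.s., $\tilde F(f)$ exists for all $f\in\mathcal F$, $V_n\to U$ pointwise, and the finite-dimensional laws of $Z_n$ and $Z_n^*$ given $\mathcal G_n$ converge to centred normal laws with covariance $U$.*

*Proof.* Let $h$ be a finite rational linear combination of elements of $\mathcal F$, and put $\zeta_m=\Delta_m(h)-b_m(h)$. The assumptions give, a.s.,

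$$n^\gamma\sum_{m>n}E_{m-1}\zeta_m^2\to U(h,h),\qquad n^{2\gamma}\sum_{m>n}E_{m-1}\zeta_m^4\le16\sum_{m>n}m^{2\gamma}E_{m-1}\Delta_m(h)^4\to0.$$

In particular $\sum\zeta_m$ converges a.s., and by (C3) so does $P_n(h)$.

By (C1), $U(h,h)$ is the a.s. limit of an adapted sequence. Fact 1 therefore shows that, for almost every $\omega$, both displayed limits hold in $\mathbb P_n^\omega$-probability, the first with the constant value $U(h,h)(\omega)$. These are the variance and Lyapunov conditions of the martingale central limit theorem [20, Corollary 3.1]. Apply that theorem under $\mathbb P_n^\omega$, after cutting each series so far out that the remainders are negligible in probability. With (C3), this gives the limit $\mathcal N(0,U(h,h)(\omega))$ for $Z_n(h)$. Rational combinations suffice for the Cramér–Wold argument, because the coordinates are tight.

Finally, $Y_m=\gamma^{-1}m^{1+\gamma}\Delta_m(h)^2$ satisfies $E_{m-1}Y_m\to U(h,h)$ and $\sum m^{-2}E_{m-1}Y_m^2<\infty$. Thus $\sum(Y_m-E_{m-1}Y_m)/m$ converges a.s., and Kronecker's lemma gives $V_n(h,h)\to U(h,h)$. Polarization proves the claims on $V_n$ and $Z_n^*$. ∎

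## A2. Proofs for Section 2

*Proof of Theorem 2.1.* For finite $T$, Lemma A1 is the theorem. Assume then (U1) and (U2). Write $\|\cdot\|=\|\cdot\|_T$, and let $C$ denote constants depending only on $d,\beta,\gamma$. Put

$$D_m=\Delta_m-b_m,\qquad M_{n,N}=n^{\gamma/2}\sum_{m=n+1}^ND_m,\qquad J_n=n^{\gamma/2}\sup_{m>n}\|D_m\|.$$

Taking $s=(\infty,\dots,\infty)$ in (U2) gives $E_{m-1}\Delta_m(t)^2\le Km^{-1-\gamma}$ for all $t$. Hence $\|b_m\|^2\le Km^{-1-\gamma}$, and (U1) yields $J_n\log n\to0$ a.s. We shall use that centring does not increase conditional second moments, and that $n^\gamma\sum_{m>n}m^{-1-\gamma}\le1/\gamma$.

*Step 1: reduction to a grid.* Fix $n\ge3$ and a finite set $S=S_0^d\subset T$. For each coordinate $i$, group the points $u\in S_0$ by the value of $\lfloor nP_n^i(u)\rfloor$, and keep the smallest and largest point of each group. The product $S'$ of the retained sets is $\mathcal G_n$-measurable and has at most $(2n+2)^d\le n^{2d}$ points.

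Every $t\in S$ lies between points $t^-\le t^+$ of $S'$ with $\rho_n(t^-,t^+)\le1/n$. Then $P_n(t^+)-P_n(t^-)\le d/n$. By monotonicity, for $n<N\le\infty$ and with $P_\infty=\tilde F$,

$$(P_N-P_n)(t^-)-d/n\le(P_N-P_n)(t)\le(P_N-P_n)(t^+)+d/n.\tag{A.2}$$

The bounds below do not depend on $S$, so they extend to $T$ on letting $S\uparrow T$. The same grouping shows that every subset of $T$ has a $u$-net for $\rho_n$ with at most $(1+1/u)^d$ points.

*Step 2: a rough bound.* Fix an integer $\kappa\ge1$. Under $\mathbb P_n$, apply Fact 2 to $M_{n,N}(t)$ for each $t\in S'$, with $c=1$, $v=\kappa/\gamma$ and $y=(2d+2)\log n$. The resulting threshold is $O(\log n)$. By (A.2), for all $n$ beyond a constant depending on $\kappa,d,\gamma$,

$$\mathbb P_n\Big(\sup_{N>n}\|P_N-P_n\|>n^{-\gamma/3},\ K\le\kappa,\ J_n\le1,\ R_n\le1\Big)\le2n^{-2}.$$

Take expectations, apply the Borel–Cantelli lemma and let $\kappa\to\infty$. Almost surely, for all large $n$,

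$$\sup_{N>n}\|P_N-P_n\|\le n^{-\gamma/3}.\tag{A.3}$$

This proves uniform convergence. Since $\infty\in T_0$, (A.3) also controls the marginals. It thus implies $|\rho_N-\rho_n|\le2n^{-\gamma/3}$ for $n\le N\le\infty$, where $\rho_\infty=\lim\rho_n$. The semimetric $\rho_\infty$ has nets of the same size as above, and is totally bounded.

*Step 3: chaining.* Fix integers $\kappa,r\ge1$ and a rational $\eta>0$. Let $A_n$ be the event that (A.3) holds at $n$ and that

$$K\le\kappa,\qquad J_n\le\eta/\log n,\qquad R_n\le\eta.$$

Then $1_{A_n}\to1_{\{K\le\kappa\}}$ a.s. By Fact 1, $\mathbb P_n(A_n)\to1$ a.s. on $\{K\le\kappa\}$.

Put $u_j=\exp(-2^j)$ and define $q$ by $2^{q-1}<\log n\le2^q$. Take $n$ so large that $q>r$, $2/n\le u_r$ and $2dn^{\gamma/2-1}\le\eta$. For $j<q$, let $\mathcal N_j\subset S'$ be a $u_j$-net of $S'$ for $\rho_n$, as in Step 1, and let $\mathcal N_q=S'$. Each $\mathcal N_j$ has at most $\exp(2d2^j)$ points. For $r\le j\le q$, set

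$$\mathcal E_j=\{(s,t)\in(\mathcal N_{j-1}\cup\mathcal N_j)^2:\rho_n(s,t)\le4u_{j-1}\},\qquad|\mathcal E_j|\le4\exp(4d2^j).$$

On $A_n$, for $(s,t)\in\mathcal E_j$ and every $m>n$,

$$\rho_{m-1}(s,t)+1/m\le4u_{j-1}+3n^{-\gamma/3}\le7\exp(-\gamma2^j/6),$$

because $\log n>2^{j-1}$. So (U2) gives

$$n^\gamma\sum_{m>n}E_{m-1}(D_m(s)-D_m(t))^2\le C\kappa2^{-j\beta}.$$

Write $M=M_{n,\infty}$, and apply Fact 2 with $c=2\eta/\log n$ and $y=(4d+1)2^j$. On $A_n$, outside an event of $\mathbb P_n$-probability at most $8\sum_{j\ge r}e^{-2^j}$, we obtain

$$|M(s)-M(t)|\le x_j:=C\Big(\sqrt\kappa\,2^{-j(\beta-1)/2}+\frac{\eta2^j}{\log n}\Big)\quad\text{for all }(s,t)\in\mathcal E_j,\ r\le j\le q.$$

For $s\in S'$, let $\pi_js$ be a nearest point of $\mathcal N_j$, with $\pi_qs=s$. Then $(\pi_{j-1}s,\pi_js)\in\mathcal E_j$. If $s,t\in S'$ and $\rho_n(s,t)\le2u_r$, then also $(\pi_rs,\pi_rt)\in\mathcal E_r$. Since $\beta>1$ and $2^q<2\log n$, such pairs satisfy

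$$|M(s)-M(t)|\le2\sum_{j=r}^qx_j\le C\big(\sqrt\kappa\,2^{-r(\beta-1)/2}+\eta\big).$$

Now let $s,t\in S$ with $\rho_n(s,t)\le u_r$. Then $\rho_n(s^+,t^-)\le2u_r$. Using (A.2) and $\|Z_n-M\|\le R_n\le\eta$, we get

$$Z_n(s)-Z_n(t)\le M(s^+)-M(t^-)+3\eta.$$

The same holds with $s$ and $t$ exchanged. Therefore, a.s. on $\{K\le\kappa\}$,

$$\limsup_n\mathbb P_n\Big(\sup_{\rho_n(s,t)\le u_r}|Z_n(s)-Z_n(t)|>C\big(\sqrt\kappa\,2^{-r(\beta-1)/2}+\eta\big)\Big)\le8\sum_{j\ge r}e^{-2^j}.$$

Under $\mathbb P_n^\omega$, the semimetric $\rho_n$ equals $\rho_n(\omega)$, which converges uniformly to $\rho_\infty(\omega)$. Letting $r\to\infty$ and $\eta\to0$ gives (A.1) with $\rho=\rho_\infty(\omega)$. Since $\kappa$ is arbitrary, Lemma A1 and Fact 3 complete the proof. ∎

*Proof of Proposition 2.3.* Let $\bar S_n$ consist of $S_n$ and the first $n$ points of a fixed enumeration of $T$. Then $|\bar S_n|\le n^{a+1}$ for $n\ge2$. Given the data, the $L^2$ distance of $Z_n^*$ is $e_n$, where

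$$e_n(s,t)^2=\sum_{m\le n}Y_m,\qquad Y_m=\frac{m^{1+\gamma}}{\gamma n}(\Delta_m(s)-\Delta_m(t))^2.$$

The terms with $m\le k_n$ contribute at most $4n^{-1/4}/\gamma$.

Fix a rational $\eta>0$ and let $c=\eta/\log^2n$. By (U1), a.s. for large $n$, we have $Y_m\le c$ for all $k_n<m\le n$ and all $s,t$. Since $e^x\le1+2x$ on $[0,1]$, the process

$$\exp\Big\{c^{-1}\sum_{m=k_n+1}^N(Y_m\wedge c-2E_{m-1}Y_m)\Big\},\qquad N\ge k_n,$$

is a supermartingale. Condition on $\mathcal G_{k_n}$, which fixes $\bar S_n$. Markov's inequality, a union bound and the Borel–Cantelli lemma show that, a.s. for large $n$ and all $s,t\in\bar S_n$,

$$\sum_{k_n<m\le n}Y_m\le2\sum_{k_n<m\le n}E_{m-1}Y_m+(2a+4)\frac\eta{\log n}.$$

By (U2) and (A.3), the sum on the right is at most $(K/\gamma)\,\ell_\beta(\rho_\infty(s,t)+3k_n^{-\gamma/3})$. Now use $\ell_\beta(u+v)\le\ell_\beta(2u)+\ell_\beta(2v)$, and recall that $\beta>1$ and that $\eta$ is arbitrary. Almost surely there are numbers $\epsilon_n$ such that

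$$e_n^2\le(2K/\gamma)\,\ell_\beta(2\rho_\infty)+\epsilon_n^2\quad\text{on }\bar S_n^2,\qquad\epsilon_n^2\log n\to0.\tag{A.4}$$

Fix such a path; constants may now depend on it. The covering numbers of $(\bar S_n,e_n)$ always satisfy $\log N(\epsilon)\le(a+1)\log n$. By (A.4), they also satisfy $\log N(\epsilon)\le C\epsilon^{-2/\beta}$ for $2\epsilon_n\le\epsilon\le1$. For $\delta\le1$, Dudley's bound gives

$$E_\xi\sup_{s,t\in\bar S_n,\ e_n(s,t)\le\delta}|Z_n^*(s)-Z_n^*(t)|\le C\big(\epsilon_n\sqrt{\log n}+\delta^{1-1/\beta}\big).$$

With (A.4), this proves (A.1) for $Z_n^*$ restricted to $\bar S_n$, with $\rho=\rho_\infty$.

Let $S$ be a finite $\delta$-net of $(T,\rho_\infty)$. For large $n$, both $S$ and $S_n$ lie in $\bar S_n$, and each is within $\delta$ of the other. Hence $\|Z_n^*\|_{S_n}-\|Z_n^*\|_S$ tends to zero in probability as $n\to\infty$ and then $\delta\to0$. By Lemma A1, $\|Z_n^*\|_S$ converges in law to $\|\mathbb G_U\|_S$, which tends to $\|\mathbb G_U\|_T$ as $\delta\to0$. So $\|Z_n^*\|_{S_n}$ and $\|Z_n\|_T$ have the same limit law, and Fact 5 applies. ∎

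*Proof of Proposition 2.4.* We work on $(0,1)$; an increasing homeomorphism transfers the construction to $\mathbb R$. We use Theorem 3.2, whose proof does not depend on this one.

All predictive distributions below are continuous. Thus $P_{m-1}(X_m)$ is uniform and independent of $\mathcal G_{m-1}$. From its binary digits, extract independent variables: a uniform $\tau_m$ and symmetric signs $\varepsilon_m,\varepsilon_{m,1},\varepsilon_{m,2},\dots$. We set $P_m=(P_m'+P_m'')/2$, for two martingales started from the uniform law.

*The regular part.* Define

$$P_m'(dx)=\Big\{1+\frac{\varepsilon_m}{m+1}\big(1_{\{x\le\tau_m\}}-P_{m-1}'(\tau_m)\big)\Big\}P_{m-1}'(dx).$$

This martingale satisfies (3.1) with $\alpha_m=1/(m+1)$. For an open interval $A$, we have $P_m'(A)=(1+\zeta_m)P_{m-1}'(A)$, with martingale differences $|\zeta_m|\le1/(m+1)$. The product $\prod(1+\zeta_m)$ has a positive limit. So a.s. the limit $\tilde F'$ charges every open interval.

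Put $B(t,\tau)=\tilde F'(t\wedge\tau)-\tilde F'(t)\tilde F'(\tau)$. Dominated convergence gives (C1) for $(P_m')$, with

$$U'(s,t)=\int_0^1B(s,\tau)B(t,\tau)\,d\tau.$$

Suppose that $\sum c_ic_jU'(t_i,t_j)=0$ for distinct $t_i$. By right continuity, $\sum_ic_iB(t_i,\cdot)\equiv0$, so $\sum c_ic_jB(t_i,t_j)=0$. The last sum is the variance of $\sum c_i1_{(0,t_i]}$ under $\tilde F'$, and hence all $c_i$ vanish. Thus $U'$ is positive definite. By Theorem 3.2, $Z_n'=\sqrt n(\tilde F'-P_n')$ a.s. has a tight conditional limit.

*The perturbation.* Let $n_k=2^{8k}$ and $\lambda_k\in(0,1]$, for $k\ge1$. Divide $(2^{-k},2^{1-k})$ into $2^k$ intervals of length $4^{-k}$. Let $g_{k,i}$ be the symmetric tent function of height one on the $i$th interval.

For each $i$, run the walk with steps $\varepsilon_{m,i}$, $n_k<m\le2n_k$, and stop it when its absolute value reaches $n_k4^{-k-1}$. At each step the walk takes, add $\lambda_kn_k^{-1}\varepsilon_{m,i}g_{k,i}$ to the distribution function $P''$. Make no other changes. The stopping keeps the density of $P_m''$ in $[1/2,3/2]$, so $(P_m'')$ is a martingale of probability measures.

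We have $\|\Delta_m\|\le2/m$, which implies both moment conditions of [15]. For fixed $t$, $\Delta_m''(t)=0$ beyond a deterministic time. The remaining assumptions of [15] therefore hold, with $U=U'/4$.

Under $\mathbb P_{n_k}$ the $2^k$ walks are independent, and the stopping level is at least $\sqrt{kn_k}$. By the normal approximation to binomial tails [9, Section VII.6], for large $k$ each walk ends at distance at least $\sqrt{kn_k}$ from zero with probability at least $ck^{-1/2}e^{-k/2}$. Since $2^kk^{-1/2}e^{-k/2}\to\infty$, the process $Z_n''=\sqrt n(\tilde F''-P_n'')$ satisfies

$$\mathbb P_{n_k}\big(\|Z_{n_k}''\|\ge\lambda_k\sqrt k\big)\to1.\tag{A.5}$$

Taking $\lambda_k=1$, and using the tightness of $\|Z_n'\|$, proves ii).

For i), take $\lambda_k=k^{-1/2}$. Write $u=\rho_{m-1}(s,t)$, so that $|s-t|\le4u$. Then $m|\Delta_m'(s)-\Delta_m'(t)|\le2u$. For $n_k<m\le2n_k$,

$$m^2(\Delta_m''(s)-\Delta_m''(t))^2\le\frac{16}k\min(1,4^{k+1}u)^2\le\frac{16\log(e\,4^{k+1})}{k\log(e/u)}\le64\,\ell_1(u),$$

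where we used that $u^2\log(e/u)$ increases on $(0,1]$. So (U2) holds with $\beta=1$.

If $Z_n$ had a tight conditional limit, then $Z_n''=2Z_n-Z_n'$ would be asymptotically tight. Each of its coordinates is eventually zero, so $\|Z_n''\|$ would tend to zero in probability. This contradicts (A.5). ∎

## A3. Proofs for Section 3

The first proof is a backward induction, in the spirit of convex concentration inequalities [22]. The weights it uses follow a discrete-time coalescent with multiple collisions [26].

*Proof of Theorem 3.1.* Fix $N>n$. We define random probability vectors $W^m=(W_0,W_1,\dots,W_{N-m})$ backwards in $m$, starting from $W^N=(1)$. Given $W^m=W$, draw independent Bernoulli$(\alpha_m)$ variables $I_i$, $i\ge1$, and set

$$w=\alpha_mW_0+\sum_{i\ge1}I_iW_i,\qquad W^{m-1}=\big((1-\alpha_m)W_0,\ ((1-I_i)W_i)_{i\ge1},\ w\big).$$

For a probability measure $P$, take $Y_i$ i.i.d. from $P$, independently of the weights and the $I_i$. Put

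$$L_m(P)=W_0^mP+\sum_{i\ge1}W_i^m\delta_{Y_i},\qquad v_m(P)=E\,\phi\big(L_m(P)(f)\big).$$

Let $Q$ be another probability measure, with an independent i.i.d. sample $(Y_i')$. A draw from $(1-\alpha_m)P+\alpha_mQ$ is obtained by taking $Y_i$ if $I_i=0$ and $Y_i'$ otherwise. Therefore $L_m((1-\alpha_m)P+\alpha_mQ)$ has the law of $\mu+w\Lambda$, where

$$\mu=(1-\alpha_m)W_0P+\sum_{i\ge1}(1-I_i)W_i\delta_{Y_i},\qquad w\Lambda=\alpha_mW_0Q+\sum_{i\ge1}I_iW_i\delta_{Y_i'},$$

and $\Lambda=Q$ if $w=0$. Given $(W,I,Y)$, the random probability measure $\Lambda$ has mean $Q$. Jensen's inequality gives

$$\phi\big(\mu(f)+w\Lambda(f)\big)\le\int\phi\big(\mu(f)+wf(y)\big)\,\Lambda(dy).$$

Taking expectations,

$$v_m\big((1-\alpha_m)P+\alpha_mQ\big)\le\int g_P\,dQ,\qquad g_P(y)=E\,\phi\big(\mu(f)+wf(y)\big),$$

with equality when $Q$ is a point mass. The function $g_P$ does not depend on $Q$, and the definition of $W^{m-1}$ gives $\int g_P\,dP=v_{m-1}(P)$.

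By the martingale property, $E_{m-1}Q_m=P_{m-1}$. Hence

$$E_{m-1}v_m(P_m)\le v_{m-1}(P_{m-1}),$$

with equality for the Pólya rule. Since $v_N(P)=\phi(P(f))$, iteration yields

$$E_n\phi(P_N(f))\le v_n(P_n)=E\,\phi(P_N^\circ(f)),\tag{A.6}$$

where the Pólya rule starts from the realized $P_n$. Bounded convergence, as $N\to\infty$, proves the first assertion.

Next let $\Sigma_j^m=\sum_{i\ge1}(W_i^m)^j$. Given $W^m$, the variable $w$ has mean $\alpha_m$, variance at most $\alpha_m\Sigma_2^m$ and third central moment at most $\alpha_m\Sigma_3^m$. As $E\Sigma_j^{m-1}=(1-\alpha_m)E\Sigma_j^m+Ew^j$, it follows that

$$E\Sigma_2^{m-1}\le E\Sigma_2^m+\alpha_m^2,\qquad E\Sigma_3^{m-1}\le E\Sigma_3^m+\alpha_m^3+3\alpha_m^2E\Sigma_2^m.$$

From now on write $W=W^n$, $\sigma^2=\Sigma_2^n$ and $s_n^2=\sum_{m>n}\alpha_m^2$. Uniformly in $N$,

$$E\sigma\le s_n,\qquad E\max_{i\ge1}W_i\le\Big(\sum_{m>n}\alpha_m^3+3s_n^4\Big)^{1/3}.\tag{A.7}$$

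Condition on $\mathcal G_n$, and let $\mathcal H$ be a countable class of bounded functions, possibly depending on $X_{1:n}$. Apply (A.6) to $\phi(x)=\max_h|x_h-P_n(h)|$ over finite subclasses, and use monotone convergence. Then symmetrize, and replace the random signs by standard normals, using $E|\xi_i|=\sqrt{2/\pi}$. With $Y_i$ i.i.d. from $P_n$ and $\nu=\sigma^{-2}\sum_{i\ge1}W_i^2\delta_{Y_i}$, this gives

$$\begin{aligned}E_n\|P_N-P_n\|_{\mathcal H}&\le E\Big\|\sum_{i\ge1}W_i(\delta_{Y_i}-P_n)\Big\|_{\mathcal H}\\&\le\sqrt{2\pi}\,E\Big\|\sum_{i\ge1}\xi_iW_i\delta_{Y_i}\Big\|_{\mathcal H}=\sqrt{2\pi}\,E\big[\sigma\,\Gamma_\nu(\mathcal H)\big].\end{aligned}\tag{A.8}$$

The second assertion follows from (A.7), (A.8) and Fatou's lemma. ∎

*Proof of Theorem 3.2.* We have $b_n=0$ and $|\Delta_n(f)|\le\alpha_n$, so (C2) and (C3) hold. Let $\rho(f,g)^2=\tilde F((f-g)^2)$. This semimetric is totally bounded by Fact 4. By Lemma A1 and Facts 3 and 5, it suffices to prove (A.1) for $Z_n$ and $Z_n^*$, with the semimetric $\rho(\omega)$, for almost every $\omega$. The rest of the argument does not use (C1).

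*Step 1: localization.* For an integer $\kappa\ge1$, put $\bar\alpha_m=\min(1,\kappa m^{-(1+\gamma)/2})$. Stop $(P_m)$ at $\tau=\inf\{m:\alpha_{m+1}>\bar\alpha_{m+1}\}$. The stopped martingale satisfies (3.1) with the constants $\bar\alpha_m$. On $\{\tau=\infty\}$ it agrees with the original martingale, and there $\mathbb P_n(\tau=\infty)\to1$ a.s. These events increase to an almost sure event as $\kappa\to\infty$.

We may therefore assume that $\alpha_m=\bar\alpha_m$. Then (A.7) gives, uniformly in $N$,

$$s_n=O(n^{-\gamma/2}),\qquad E\max_{i\ge1}W_i=o(n^{-\gamma/2}).\tag{A.9}$$

*Step 2: convergence of the distances.* Let $\mathcal K=\{(f-g)^2:f,g\in\mathcal F\}$. This class contains zero, and

$$\{(f-g)^2-(f'-g')^2\}^2\le8(f-f')^2+8(g-g')^2.$$

So the Sudakov–Fernique inequality gives $\Gamma(\mathcal K)\le C\,\Gamma(\mathcal F)<\infty$. By (A.8) and Doob's inequality for the submartingale $(\|P_N-P_n\|_{\mathcal K})_{N\ge n}$,

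$$\mathbb P\Big(\sup_{N>n}\|P_N-P_n\|_{\mathcal K}>\epsilon\Big)\le\sqrt{2\pi}\,\Gamma(\mathcal K)\,s_n/\epsilon\to0.$$

Hence

$$\|P_n-\tilde F\|_{\mathcal K}\to0\quad\text{a.s.}\tag{A.10}$$

*Step 3: the posterior process.* Take $\mathcal H=\mathcal F_{P_n,\delta}$ in (A.8), and let $D=\|\nu-P_n\|_{\mathcal K}$. If $D\le\delta^2$, then $\mathcal H\subset\mathcal F_{\nu,2\delta}$, and so $\Gamma_\nu(\mathcal H)\le\psi(2\delta)$. In every case $\Gamma_\nu(\mathcal H)\le2\Gamma(\mathcal F)$.

The symmetrization used in (A.8), now with weights $W_i^2/\sigma^2$, gives

$$E(D\mid W)\le\sqrt{2\pi}\,\Gamma(\mathcal K)\,\sigma^{-2}\Big(\sum_{i\ge1}W_i^4\Big)^{1/2}\le\sqrt{2\pi}\,\Gamma(\mathcal K)\,\sigma^{-1}\max_{i\ge1}W_i.$$

By Markov's inequality, conditionally on $W$,

$$E[\sigma\,\Gamma_\nu(\mathcal H)]\le s_n\psi(2\delta)+C\delta^{-2}E\max_{i\ge1}W_i.$$

Let $N\to\infty$ and use (A.9). We obtain, a.s. for every rational $\delta>0$,

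$$\limsup_nE_n\|Z_n\|_{\mathcal F_{P_n,\delta}}\le C\psi(2\delta),$$

with $C$ independent of $\delta$. By (A.10), for large $n$ the class $\mathcal F_{P_n(\omega),\delta}$ contains every $f-g$ with $\rho(\omega)(f,g)<\delta/2$. This proves (A.1) for $Z_n$.

*Step 4: the multiplier process.* Define the probability measures

$$\nu_n=\frac1{2n}\sum_{m\le n}(Q_m+P_{m-1})=\frac1n\sum_{m\le n}P_{m-1}+\frac1{2n}\sum_{m\le n}\frac{\Delta_m}{\alpha_m}.$$

By (A.10), the series $\sum\Delta_m$ converges in $\ell^\infty(\mathcal K)$. The numbers $1/\alpha_n$ increase to infinity and are $O(n)$. Kronecker's lemma therefore shows that the last term tends to zero. Thus $\|\nu_n-\tilde F\|_{\mathcal K}\to0$ a.s.

For every bounded $h$,

$$m^{1+\gamma}\Delta_m(h)^2\le2\kappa^2\big(Q_m(h^2)+P_{m-1}(h^2)\big),$$

so that $V_n(h,h)\le(4\kappa^2/\gamma)\,\nu_n(h^2)$. The Sudakov–Fernique inequality, on the symmetric class $\mathcal F_{\nu_n,\delta}$, gives

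$$E_\xi\|Z_n^*\|_{\mathcal F_{\nu_n,\delta}}\le2\kappa\gamma^{-1/2}\psi(\delta).$$

For large $n$ this class contains every $f-g$ with $\rho(f,g)<\delta/2$. This proves (A.1) for $Z_n^*$. ∎
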